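\documentclass{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem*{theorem}{Theorem}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\oH}{\overline{\mathbf H}}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}
\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\vh}{\boldsymbol h}
\newcommand{\vw}{\boldsymbol w}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vz}{\boldsymbol z}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\ox}{\overline x}
\newcommand{\oy}{\overline y}
\newcommand{\ey}{\widehat y}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\LSA}{\mathrm{LSA}}
\newcommand{\TFout}{Q_{\rm out}}

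\title{A short construction of in-context least squares for simple linear
regression using transformer with single-head masked linear self-attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer can solve a regression problem whose samples are supplied only
in its prompt. Hagiwara recently showed that masked linear self-attention
with layer normalization reproduces the closed form least squares prediction
of simple linear regression, to any accuracy, with model dimension four, two
layers and two heads. That construction centers the data and approximates
both normalizations. In this paper, we give a shorter proof by a different
construction, which needs only one head. The first layer applies the adjugate
of the $2\times2$ Gram matrix, and the second takes a weighted average of the
labels. The data are never centered, and the scale factor from the first
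normalization cancels exactly in the second. The proof evaluates the network
without any approximation and gives an explicit error bound.

\medskip\noindent
{\bf keywords} in-context learning, linear self-attention, least squares,
layer normalization, adjugate matrix
\end{abstract}

\section{Introduction}

In in-context learning, a transformer with fixed weights reads examples of a
task from its prompt and answers a query about the same task. Linear
regression is the usual test case, because one can ask precisely which
algorithms fit into a network of a given size.

\cite{Garg2022} observed that transformers trained on linear functions
predict much as least squares does. \cite{Oswald2023} realized a gradient
descent step by one layer of linear self-attention, and \cite{Bai2023} used
in-context gradient descent to approximate a range of estimators with
quantitative guarantees. On the algebraic side, \cite{Coulombe2025} read the
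least squares prediction as an attention operation whose scores involve the
inverse Gram matrix. \cite{Tan2026} represented the least squares fit by one
linear attention layer, with weights that depend on the data set.

To evaluate the closed form solution with fixed weights, a network has to
divide. \cite{Akyurek2023} showed that layer normalization can do so
approximately. With this device, \cite{Hagiwara2026a} treated simple linear
regression for long prompts, and \cite{Hagiwara2026b} removed the restriction
on the length by masking the prediction point. The construction in Section~3
of \cite{Hagiwara2026b} is the main mathematical result of that paper, and it
is the only proof of this result that we know. Its first layer subtracts the
sample means. Its second layer forms the variance and the covariance term in
two separate heads and divides one by the other. The subtraction and the
division each rely on an approximation of a layer normalization.

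In this paper, we prove the result for the same prompt and architecture
without the centering step. The adjugate of a $2\times2$ matrix is
\emph{linear} in that matrix, so a single head applies the inverse Gram
matrix up to a positive factor. We use its output as the query of the second
layer. There the unknown factor multiplies a whole row, and layer
normalization removes it.

Several ingredients are borrowed. The final division is that of
\cite[Appendix C.6]{Akyurek2023}, as used in
\cite{Hagiwara2026a,Hagiwara2026b}. Writing least squares as a weighted
average is classical, and its attention reading is the one in
\cite{Coulombe2025}. Dividing a weighted sum by the sum of its weights is
standard in linear attention \cite{Katharopoulos2020}, and the removal of an
unknown scale by normalization also underlies the layer-norm hash of
\cite{Merrill2024}. What we add is the adjugate head and the resulting
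single-head construction.

Section~2 fixes the model. Section~3 states and proves the theorem, and
Section~4 works through a small example. Section~5 closes with open
questions.

\section{Problem setting}

\subsection{Notations}

We write $\bA[i,j]$, $\bA[i,:]$ and $\bA[:,j]$ for an entry, a row and a
column of a matrix $\bA$. The symbols $\bI$, $\bO$ and $\one$ stand for an
identity matrix, a zero matrix and a column of ones.

\subsection{Prompt and target}

Let $(x_1,y_1),\ldots,(x_N,y_N)$, $N\ge2$, be the in-context samples and let
$u$ be the prediction point. These are arbitrary real numbers, and no
probabilistic model is needed. The prompt is the $(N+1)\times3$ matrix with
rows
\begin{align}
\bP[n,:]=[\,1,\ x_n,\ y_n\,],\qquad x_{N+1}:=u,\quad y_{N+1}:=0 .
\end{align}
Let $\ox$ and $\oy$ be the means of the $N$ samples, and put
\begin{align}
V:=\frac1N\sum_{n=1}^N(x_n-\ox)^2,\qquad
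C:=\frac1N\sum_{n=1}^N(x_n-\ox)(y_n-\oy).
\end{align}
The target is the least squares prediction
\begin{align}
\ey:=\oy+\frac CV(u-\ox).
\end{align}
We assume $V>0$ throughout, so that the target is defined.

\subsection{Linear self-attention}

Let $\bM:={\rm diag}(1,\ldots,1,0)$ be the mask of size $N+1$. A head has
$D\times D$ weights $\bW_1,\bW_2,\bW_3$ and maps an $(N+1)\times D$ matrix
$\bQ$ to $(\bQ\bW_3)(\bM\bQ\bW_1^\top)^\top(\bM\bQ\bW_2)$. We always take
$\bW_1=\bI$. With $\bA:=\bW_3$ and $\bB:=\bW_2$, the head is then
\begin{align}
\label{eq:LSA}
\LSA_{\bA,\bB}(\bQ)=\bQ\bA\bQ^\top\bM\bQ\bB .
\end{align}

\subsection{Transformer structure}

We use the model $\TF(D,L,K)$ of \cite{Hagiwara2026b}. One affine map
$\mathbb R^3\to\mathbb R^D$, applied to every row of $\bP$, gives $\bQ_1$.
For $l=1,\ldots,L$, let $\bH_l$ be the sum of $K$ heads applied to $\bQ_l$,
and set
\begin{align}
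\bQ_{l+1}:=\bQ_l+\oH_l,\qquad
\oH_l[n,d]:=\frac{\bH_l[n,d]-\mu_{l,n}}{\sigma_{l,n}} .
\end{align}
Here $\mu_{l,n}$ and $\sigma_{l,n}^2$ are the mean and the variance (with
divisor $D$) of the row $\bH_l[n,:]$. A normalized row has squared length
$D$, so its entries are at most $\sqrt D$ in absolute value. A row of
variance zero is sent to zero; our result does not depend on this convention
(Appendix~\ref{app:zero}). The output $\TFout(\bP)$ is a weighted sum of the
entries of $\bQ_{L+1}$ plus a bias.

\section{A construction of transformer}
\label{sec:construction}

The result of \cite{Hagiwara2026b} is that there are transformers
$\TF(4,2,2)$, with weights determined by $N$ and a parameter $R$, whose
output tends to $\ey$ as $R\to\infty$. We prove it in the following stronger
form.

\begin{theorem}
For every $N\ge2$ and $R>0$, there is a transformer $\TF(4,2,1)$, with zero
biases and one nonzero output weight, such that every prompt with $V>0$
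satisfies
\begin{align}
\label{eq:bound}
|\TFout(\bP)-\ey|\le\frac3R\sqrt{1+\frac{(u-\ox)^2}{V}}+\frac{|\ey|^3}{2R^2}.
\end{align}
In particular, $\TFout(\bP)\to\ey$ as $R\to\infty$, uniformly on every
compact set of such prompts.
\end{theorem}

Adding a zero head to each layer gives the same statement for $\TF(4,2,2)$.
The proof occupies Sections~\ref{sec:ls}--\ref{sec:output}.

\subsection{Least squares as a weighted average}
\label{sec:ls}

Split the prompt as $\bP=[\bX,\vy]$, where $\vy$ is the last column, and put
\begin{align}
\bG:=\bX^\top\bM\bX=N\begin{bmatrix}1&\ox\\ \ox&V+\ox^2\end{bmatrix},\qquad
\bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{align}
Then $\det\bG=N^2V>0$, and the formula for a $2\times2$ inverse reads
\begin{align}
\label{eq:adj}
\bJ\bG\bJ^\top=N\begin{bmatrix}V+\ox^2&-\ox\\-\ox&1\end{bmatrix}
=(\det\bG)\,\bG^{-1}.
\end{align}
Hence the row vector $\vw:=[1,u]\,\bG^{-1}\bX^\top\bM$ has entries
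$w_n=\frac1N\{1+(u-\ox)(x_n-\ox)/V\}$ for $n\le N$ and $w_{N+1}=0$. It
follows that
\begin{align}
\label{eq:w}
\vw\one=1,\qquad \vw\vy=\ey .
\end{align}

\subsection{Input embedding}

We embed the rows of the prompt by the linear map
\begin{align}
[\,1,\ x_n,\ y_n\,]\ \mapsto\
\bQ_1[n,:]:=[\,Ry_n,\ 0,\ x_n-Ry_n,\ R^{-2}\,].
\end{align}
The heads are assembled from three matrices:
\begin{align}
\bT:=\begin{bmatrix}0&1\\0&1\\0&1\\R^2&0\end{bmatrix},\quad
\bU:=\begin{bmatrix}1&0&-1&0\\0&1&-1&0\end{bmatrix},\quad
\bS:=\begin{bmatrix}1&0\\0&1\\0&0\\0&0\end{bmatrix}.
\end{align}
They satisfy
\begin{align}
\label{eq:rw}
\bQ_1\bT=\bX,\qquad \bU\bT=\bO,\qquad \bU\one=\bO,\qquad \bU\bS=\bI .
\end{align}
Thus $\bT$ reads $[1,x_n]$ from a row. The matrix $\bU$ stores two numbers in
a row of mean zero without disturbing $[1,x_n]$, and $\bS$ reads them back.

\subsection{Output of the first layer}

Take $\bA_1:=\bT\bJ\bT^\top$ and $\bB_1:=\bT\bJ^\top\bU$. By \eqref{eq:LSA},
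\eqref{eq:rw} and \eqref{eq:adj},
\begin{align}
\bH_1=\bX\,\bJ\bG\bJ^\top\,\bU=(\det\bG)\,\bX\bG^{-1}\bU .
\end{align}
Each row has mean zero. It is also nonzero, since $[1,x_n]\ne0$ and
$\bG^{-1}\bU$ has rank two. Normalization therefore only rescales it:
\begin{align}
\label{eq:oH1}
\oH_1[n,:]=\lambda_n\,[1,x_n]\,\bG^{-1}\bU\qquad\text{for some }\lambda_n>0 .
\end{align}
We never need the value of $\lambda_n$. From \eqref{eq:rw} and $y_{N+1}=0$,
the matrix $\bQ_2=\bQ_1+\oH_1$ satisfies
\begin{align}
\label{eq:Q2}
\bQ_2\bT=\bX,\qquad \bQ_2[N+1,:]\,\bS=\lambda_{N+1}[1,u]\,\bG^{-1}.
\end{align}
Its fourth column is still $R^{-2}\one$. Its first column is $R\vy+\vh$,
where $\vh:=\oH_1[:,1]$ has entries in $[-2,2]$.

\subsection{Output of the second layer}

Take
\begin{align}
\bA_2:=\bS\bT^\top,\qquad
\bB_2:=\begin{bmatrix}
0&0&-R^{-2}&R^{-2}\\0&0&0&0\\0&0&0&0\\R^2&-R^2&0&0
\end{bmatrix}.
\end{align}
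Then $\bQ_2\bB_2=[\,\one,\,-\one,\,-\vz/R,\,\vz/R\,]$ with $\vz:=\vy+\vh/R$.
By \eqref{eq:LSA}, \eqref{eq:Q2} and \eqref{eq:w},
\begin{align}
\label{eq:H2}
\bH_2[N+1,:]=\lambda_{N+1}\,\vw\,\bQ_2\bB_2
=\lambda_{N+1}\,[\,1,\,-1,\,-t/R,\,t/R\,],
\end{align}
where $t:=\vw\vz=\ey+\vw\vh/R$. This row has mean zero and variance
$\lambda_{N+1}^2(1+t^2/R^2)/2$. So $\lambda_{N+1}$ cancels in the
normalization, and
\begin{align}
\bQ_3[N+1,4]=\frac1{R^2}+\frac{\sqrt2}{R}\,\phi(t),\qquad
\phi(t):=\frac{t}{\sqrt{1+t^2/R^2}} .
\end{align}

\subsection{Model output}
\label{sec:output}

Give this entry the output weight $R/\sqrt2$ and all other entries the weight
zero. We obtain the exact formula
\begin{align}
\label{eq:exact}
\TFout(\bP)=\phi\Bigl(\ey+\frac{\vw\vh}{R}\Bigr)+\frac1{\sqrt2\,R}.
\end{align}
Since $\vh$ is bounded, this tends to $\ey$ as $R\to\infty$, which is already
the result of \cite{Hagiwara2026b}.

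For the rate, note that $0<\phi'\le1$ and $|\phi(s)-s|\le|s|^3/(2R^2)$ for all
real $s$. The error is therefore at most $(|\vw\vh|+1)/R+|\ey|^3/(2R^2)$. By
the Cauchy--Schwarz inequality,
\begin{align}
|\vw\vh|\le2\Bigl(N\sum_{n=1}^Nw_n^2\Bigr)^{1/2}
=2\sqrt{1+\frac{(u-\ox)^2}{V}},
\end{align}
and \eqref{eq:bound} follows. \qed

\subsection{Discussion}

\begin{itemize}
\item In \cite{Hagiwara2026b}, the first layer must subtract the means with
the correct coefficient. Its normalizing factor therefore has to be
estimated, and a complete error analysis has to follow the imperfect
centering through the variance, the covariance and their quotient. These
steps are absent here, because only the sign of $\lambda_{N+1}$ matters in
\eqref{eq:H2}.

\item The numerator and the denominator in \eqref{eq:H2} are sums with the
\emph{same} attention scores $\lambda_{N+1}w_n$. This is why one head
replaces the separate variance and covariance heads. The embedding and the
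attention weights do not depend on $N$.

\item The term $\vw\vh/R$ appears only because, to stay in dimension four, we
reuse the coordinate that holds the labels. In dimension five, embed the rows
as $[0,0,x_n,R^{-2},y_n]$, pad $\bT$, $\bU$ and $\bS$ with zeros, and choose
$\bB_2$ so that $\bQ_2\bB_2=[\one,-\one,-\vy/R,\vy/R,\bO]$. The same
calculation shows that the output $\sqrt{2/5}\,R\,(\bQ_3[N+1,4]-R^{-2})$
equals $\phi(\ey)$. Its error is at most $|\ey|^3/(2R^2)$, however small $V$
is.

\item The limit in the theorem cannot be replaced by an equality at finite
weights, whatever the size of the network (Appendix~\ref{app:limit}).
\end{itemize}

\section{Numerical example}

The following instance can be checked by hand. Take the samples $(0,1)$,
$(1,0)$, $(2,2)$ and $u=3$. Then $\ox=\oy=1$, $V=2/3$, $C=1/3$ and $\ey=2$.
The construction gives
\begin{align}
\bG=\begin{bmatrix}3&3\\3&5\end{bmatrix},\qquad
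\bH_1=\begin{bmatrix}5&-3&-2&0\\2&0&-2&0\\-1&3&-2&0\\-4&6&-2&0\end{bmatrix}.
\end{align}
At the prediction point, the query of the second layer is a positive multiple
of $[-4,6]$. Its scores against the keys $[1,x_n]$ are proportional to
$(-4,2,8)$, and the weighted average of the labels is $(-4+0+16)/6=2$. The
first three entries of $\vh$ are $10/\sqrt{38}$, $\sqrt2$ and $-2/\sqrt{14}$,
so $\vw\vh\approx-1.3228$. For $R=10$, $100$ and $1000$, formula
\eqref{eq:exact} gives the outputs $1.907$, $1.993$ and $1.999$ to three
decimals.

\section{Conclusion and future work}

We have shown that $\TF(4,2,1)$, and hence $\TF(4,2,2)$, computes the least
squares prediction of simple linear regression to any accuracy. The proof
rests on the $2\times2$ inverse formula and on the fact that the least
squares weights sum to one. Two questions remain.

\begin{itemize}
\item \cite{Hagiwara2026b} also reports training experiments in support of
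its construction. Our result concerns representation only, and we have not
tested whether training finds the adjugate head.

\item With $p$ regression coefficients, the adjugate has degree $p-1$ in the
Gram matrix, so our first layer is special to $p=2$. It would be of interest
to determine the least depth that suffices for general $p$.
\end{itemize}

\appendix
\section*{Appendix}

\section{Rows of variance zero}
\label{app:zero}

Section~\ref{sec:construction} shows that all rows of $\bH_1$ and the last
row of $\bH_2$ have positive variance. The other rows of $\bH_2$ do not
influence the output, so the theorem holds under any convention for
normalizing a constant row. For a fixed prompt, no convention is needed once
$R$ is large. Indeed, $\bX^\top\bM\one=\bG[:,1]$ and \eqref{eq:oH1} give
$\bH_2[n,1]=NRy_n+\lambda_n$, where $\lambda_n>0$ does not depend on $R$. This
vanishes for at most one value of $R$. For every other value, the row
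$\bH_2[n,:]$ is nonzero with mean zero and so has positive variance.

\section{Necessity of the limit}
\label{app:limit}

Each layer changes an entry by at most $\sqrt D$. The output of a fixed
$\TF(D,L,K)$ is therefore an affine function of $\bP$ plus a bounded
function. Fix $x_1,\ldots,x_N$ with $V>0$, and let $y_n=sx_n$ for $n\le N$ and
$u=s$. As $s\to\infty$, the output is $O(s)$ while $\ey=s^2$. Hence no
transformer of this type has bounded error over all prompts.

\end{document}
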